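# Optimal Kernels for Generalized Multiple-Instance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized multiple-instance learning (GMIL), a bag of $n$ points in $d$ dimensions is labeled according to which of $k$ unknown boxes it hits. The known learning algorithms enumerate boxes, so the exponent in their running time is linear in $d$. Box-counting kernels were proposed to avoid this cost, but without margin guarantees. We determine, up to a constant factor in the exponent of $n$, the best margin and the smallest dimension that any kernel can achieve. The exponent is $\Theta(1)$ in the conventional model, $\Theta(\min\{k,d/\log d\})$ in GMIL for all $k\le 2^{d^{1/3}}$, and $\Theta(d)$ in the count-based model for all $k\ge2$. Our optimal GMIL kernel is computed exactly and gives a distribution-free learning algorithm with exponent $O(d/\log d)$. It rests on a new approximate inclusion-exclusion formula: for fixed $d$, a union of $n$ boxes is approximated at every point by a linear combination of $n^{O(d/\log d)}$ boxes.

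**Index Terms:** kernels, generalized multiple-instance learning, margin complexity, sign-rank, approximate inclusion-exclusion

## I. Introduction

In the multiple-instance learning (MIL) model of Dietterich et al. [1], labels are attached to *bags* of points, and a bag is positive when one of its points lies in an unknown axis-parallel box. Many tasks need more than one box. An image may be wanted, for instance, because it shows a field and shows no sky. Scott et al. [2] therefore allowed several attraction and repulsion boxes, combined by a threshold. Weidmann et al. [3] also let the label depend on how many points fall in each box.

The algorithm of Scott et al., which comes from Goldman et al. [4], runs Winnow with attributes for all boxes. Its running time is a polynomial whose degree is linear in the dimension $d$. To escape this, Tao et al. [5] replaced Winnow by a support vector machine and gave three box-counting kernels that can be approximated in polynomial time. These did well in experiments. However, the guarantee of a kernel method depends on its margin, and Tao et al. noted that the change of regularizer could harm the error bounds. This leaves the underlying question open. How much of the cost of enumerating boxes can a kernel remove?

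We answer this question for all three models, with bags of size $n$ and targets made of $k$ boxes. The answers are in Table I.

**TABLE I.** The inverse margin and the dimension of the best kernel, for fixed $d,k$ and large $n$.

| Model | Inverse margin and dimension |
|---|---|
| Conventional MIL [1] | $n^{\Theta(1)}$ |
| GMIL [2], $k\le 2^{d^{1/3}}$ | $n^{\Theta(\min\{k,\ d/\log d\})}$ |
| Count-based [3], [5], $k\ge 2$ | $n^{\Theta(d)}$ |

The middle row is our main result. It says that a kernel can reduce the exponent of enumeration by a factor of order $\log d$, and that once $k\ge d/\log d$ no kernel can do more. To our knowledge, the resulting algorithm is the first for GMIL whose exponent is $o(d)$ when $k\geq d$. The three kernels of [5] have exponent $\Omega(d)$, even in the conventional model.

Section II gives definitions and states the main theorem, and Section III reviews earlier work. Section IV shows how to build kernels from sums of boxes. Section V proves the matching bounds for GMIL, and Section VI treats the count-based model. Section VII assembles the main theorem, and Section VIII concludes.

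## II. Notation and Definitions

Let $\mathcal X=\{0,\dots,s\}^d$, and assume $d,s,n\ge2$. A *bag* is a multiset of at most $n$ points of $\mathcal X$. A box $b$ is given by its lower and upper corners $(b_\ell,b_u)$. We write $P_b$ for the part of the bag $P$ that lies in $b$. We set $a_b(P)=1$ if $P_b$ is nonempty and $a_b(P)=0$ otherwise. Logarithms are base 2, implied constants are absolute, and arithmetic operations take unit time.

*Definition 1:* A concept maps bags to $\pm1$. We consider three classes.

- In $\mathrm{MIL}$, there is one box $b$, and $P$ is positive if and only if $a_b(P)=1$.
- In $\mathrm{GMIL}_k$, there are at most $k$ conditions, each of the form $a_{b_i}(P)=1$ (attraction) or $a_{b_i}(P)=0$ (repulsion), and an integer $r$. A bag is positive if and only if at least $r$ conditions hold.
- $\mathrm{COUNT}_k$ is defined in the same way, with conditions $t_i\le|P_{b_i}|\le z_i$.

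*Definition 2:* Let a kernel have feature map $\vec\phi$, scaled so that $\max_P\|\vec\phi(P)\|=1$. It has *margin* $\gamma$ on a class $\mathcal C$ if for every $c\in\mathcal C$ there are $\vec w$ with $\|\vec w\|\le1$ and $\theta\in\mathbb R$ such that
$$c(P)\,(\vec w\cdot\vec\phi(P)-\theta)\ge\gamma\qquad\text{for all bags }P .$$
The *margin complexity* $\mathrm{mc}(\mathcal C)$ is the infimum of $1/\gamma$ over all kernels with margin $\gamma>0$. The *dimension complexity* $\mathrm{dc}(\mathcal C)$ is the least dimension of a feature map with positive margin.

No efficiency requirement is placed on the kernel, so our lower bounds apply to all kernels. The Perceptron algorithm makes $O(1/\gamma^2)$ mistakes with a kernel of margin $\gamma$. Random projection [6], [7] gives
$$\mathrm{dc}(\mathcal C)=O\big(\mathrm{mc}(\mathcal C)^2\log(|\mathcal C|\cdot\#\text{bags})\big).\tag{1}$$

**Theorem 1:** There are absolute constants $c_1,c_2>0$ with the following property. Fix $d\ge2$ and $k\ge1$, let $n$ be sufficiently large, and let $n\le s\le n^{\log n}$. Then both $\mathrm{mc}(\mathcal C)$ and $\mathrm{dc}(\mathcal C)$ lie between $n^{c_1\kappa}$ and $n^{c_2\kappa}$, where

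1. $\kappa=1$ for $\mathcal C=\mathrm{MIL}$;
2. $\kappa=\min\{k,d/\log d\}$ for $\mathcal C=\mathrm{GMIL}_k$ with $k\le2^{d^{1/3}}$;
3. $\kappa=d$ for $\mathcal C=\mathrm{COUNT}_k$ with $k\ge2$.

## III. Multiple-Instance Learning and Related Work

The obstacle in MIL is mainly computational. Sabato and Tishby [8] showed that the number of examples needed grows only logarithmically with $n$. Auer et al. [9] showed that learning one box from arbitrary bags in time polynomial in both $n$ and $d$ would imply learning DNF formulas. Razborov and Sherstov [10] proved that DNF formulas of polynomial size in $d$ variables need dimension $2^{\Omega(d^{1/3})}$. Bounds of this kind depend on $d$ alone, so they do not determine the exponent of $n$.

The elementary constructions in Section IV combine known ideas. These are the set kernels of Gärtner et al. [11], the range-tree factorization of boxes (see [12]), and the clearing of denominators of Beigel et al. [13].

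Approximate inclusion-exclusion for arbitrary sets was studied by Linial and Nisan [14]. The work closest to our main upper bound is that of Chen et al. [15]. Following the quantum walks of Szegedy [16] and others, they approximate bounded-width CNF formulas by applying a Chebyshev polynomial to a killed random walk on sets of variables. We borrow this device. Our boxes, however, have no width bound, and reading a single coordinate exactly can cost a factor of $n$. We therefore walk on vectors of *resolutions*, and the new step is the family of search trees in Lemma 10. The use of weights in these trees is related to the partitions of Overmars and Yap [17] and Chan [18].

Our lower bounds follow the smooth dual witness method of [10] and of Sherstov and Wu [19]. Lemma 7 is a version, with full support, of their witnesses for the Minsky–Papert function [20]. It uses ideas of Špalek [21] and Sherstov [22]. To fit that function into few dimensions we use overlapping sets of coordinates, in the style of Nisan and Wigderson [23]. The closest bound that we know is Sherstov's $\Omega(d^{1-\delta})$, for every fixed $\delta>0$, on the one-sided approximate degree of constant-width CNF formulas [24].

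For the count-based model we use the compactness argument of [20] and the modular idea behind Sherstov's bound for two halfspaces [25]. Bun et al. [26] proved the related result that intersections of two majorities on $m$ bits need dimension $m^{\Omega(\log m)}$.

## IV. Kernels from Sums of Cells

The kernels of Tao et al. are
$$k_\wedge(P,Q)=\sum_b a_b(P)a_b(Q),\qquad k_{\min}(P,Q)=\sum_b\min(|P_b|,|Q_b|),$$
and $k_{\wedge/\vee}$, which divides $k_\wedge(P,Q)$ by the number of boxes hit by $P\cup Q$. The last is a Jaccard coefficient and hence a kernel [27]. We first show why new kernels are needed.

**Observation 2:** If $s$ is even and $n\ge2^{d-1}$, each of these three kernels has margin at most $(4/s)^{d/2}$ on $\mathrm{MIL}$.

*Proof:* Let $c=(s/2,\dots,s/2)$, and let $P$ and $Q$ be the even and odd vertices of the cube $c+\{0,1\}^d$. The target box $\{c\}$ gives them different labels. We have $|P_b|=|Q_b|$ unless $b$ contains exactly one vertex of the cube, and there are $(s+1)^d$ such boxes. On the other hand, $(s/2+1)^{2d}$ boxes contain $c$. After scaling, the squared distance between the two feature vectors is thus at most $2(s+1)^d/(s/2+1)^{2d}\le 2(4/s)^d$ for each kernel. The margin is at most half the distance. ■

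We now exchange the roles of points and boxes. Let $D=2d$ and $\mathcal Z=\{0,\dots,s\}^D$, and call the boxes of $\mathcal Z$ *cells*. A box $b$ becomes the point $x_b=(b_\ell,b_u)\in\mathcal Z$. A point $p$ becomes the cell $C_p=\prod_j[0,p_j]\times\prod_j[p_j,s]$. Then $p\in b$ if and only if $x_b\in C_p$. So $a_b(P)$ is the value at $x_b$ of the indicator of $U_P=\bigcup_{p\in P}C_p$.

Build a balanced binary tree on $\{0,\dots,s\}$ with $L=\lceil\log(s+1)\rceil+1$ levels. Call the intervals at its nodes, and products of $D$ such intervals, *canonical*. Every interval is a disjoint union of at most $2L$ canonical intervals. Taking products decomposes each cell $C$ into canonical cells, and we let $\vec u_C$ be the 0/1 vector that lists them. Let $\vec v_x$ list the canonical cells containing $x$. With $\Lambda=(2L)^d$,
$$\vec u_C\cdot\vec v_x=\mathbf 1_C(x),\qquad\|\vec u_C\|\le\Lambda,\qquad\|\vec v_x\|\le\Lambda .$$

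An *expansion* is a sum $f=\sum_i\alpha_i\mathbf 1_{E_i}$ over cells $E_i$. Its *length* is the number of terms and its *weight* is $\sum_i|\alpha_i|$. The vector $\vec u_f=\sum_i\alpha_i\vec u_{E_i}$ satisfies $\vec u_f\cdot\vec v_x=f(x)$.

**Lemma 3:** Suppose each bag $P$ has an expansion $f_P$ of weight at most $W$ with $|f_P-\mathbf 1_{U_P}|\le1/(4k)$ everywhere. Then the kernel $\vec u_{f_P}\cdot\vec u_{f_Q}$ has margin at least $1/(4kW\Lambda^2)$ on $\mathrm{GMIL}_k$.

*Proof:* Every concept is the sign of $\sum_i\sigma_ia_{b_i}(P)-\theta$, where $\sigma_i=\pm1$ and $\theta\in\mathbb Z+\frac12$. Put $\vec w=\sum_i\sigma_i\vec v_{x_{b_i}}$. Then $\vec w\cdot\vec u_{f_P}-\theta$ has the correct sign and magnitude at least $1/4$. Finally, $\|\vec w\|\le k\Lambda$ and $\|\vec u_{f_P}\|\le W\Lambda$. ■

The faces of the cells $C_p$ cut $\mathcal Z$ into a grid of at most $(n+1)^D$ cells. This gives an exact expansion of $\mathbf 1_{U_P}$ of weight at most $(n+1)^D$, which we will improve in Section V-B. For small $k$ a simpler kernel suffices:
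$$k_{\rm sum}(P,Q)=\Big(1+\sum_{p\in P,\,q\in Q}\vec u_{C_p}\cdot\vec u_{C_q}\Big)^k .$$
Each dot product factors over the coordinates, so $k_{\rm sum}$ is computable in polynomial time.

**Theorem 4:** The kernel $k_{\rm sum}$ has margin at least $(kn\Lambda)^{-O(k)}$ on $\mathrm{GMIL}_k$.

*Proof:* The feature map is $\vec\psi(P)^{\otimes k}$, where $\vec\psi(P)=(1,\sum_{p\in P}\vec u_{C_p})$. Its norm is at most $(2n\Lambda)^k$. Write the concept as the sign of $\theta+\sum_{i=1}^k\sigma_i(1-a_{b_i}(P))$, with $\sigma_i\in\{0,\pm1\}$, $\theta\in\mathbb Z+\frac12$ and $|\theta|\le k+1$. Let
$$y_i=1+4k|P_{b_i}|=\vec\psi(P)\cdot(1,4k\vec v_{x_{b_i}}).$$
Then $1/y_i$ is within $1/(4k)$ of $1-a_{b_i}(P)$. Hence $\theta\prod_jy_j+\sum_i\sigma_i\prod_{j\ne i}y_j$ has the correct sign and magnitude at least $1/4$. This expression is the dot product of $\vec\psi(P)^{\otimes k}$ with a vector of norm at most $(2k+1)(5k\Lambda)^k$. ■

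## V. The Best Kernel for GMIL

### A. Hardness Result for GMIL

We use the following theorem of Forster et al. [28]. If a real $a\times b$ matrix $Z$ has no zero entry, then every matrix with the same sign pattern has rank at least $\sqrt{ab}\,\min|Z_{ij}|/\|Z\|$, where $\|Z\|$ is the spectral norm.

**Lemma 5:** Let $(P_R)$ be a finite family of bags, and let $(c_x)_{x\in X}$ be concepts in $\mathcal C$. Suppose a matrix $Z$ satisfies $0<\beta\le c_x(P_R)Z[R,x]\le1$ for all $R,x$, and its columns are pairwise orthogonal and each sum to zero. Then $\mathrm{mc}(\mathcal C)$ and $\mathrm{dc}(\mathcal C)+1$ are at least $\beta\sqrt{|X|}$.

*Proof:* By orthogonality, $\|Z\|^2$ is at most the number of rows. The theorem just quoted gives the dimension bound, since the bias adds at most one to the rank.

For the margin, let $\vec z_x=\mathrm E_R\big[Z[R,x]\vec\phi(P_R)\big]$ with $R$ uniform. Bessel's inequality, applied to each coordinate of $\vec\phi$, gives $\sum_x\|\vec z_x\|^2\le1$. Choose $x$ with $\|\vec z_x\|\le|X|^{-1/2}$, and draw $P=P_R$ with probability proportional to $|Z[R,x]|$. Since the column sums to zero, for all $\vec w$ and $\theta$ we have
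$$\mathrm E\big[c_x(P)(\vec w\cdot\vec\phi(P)-\theta)\big]=\frac{\vec w\cdot\vec z_x}{\mathrm E_R|Z[R,x]|}\le\frac{\|\vec w\|}{\beta\sqrt{|X|}} .\tag{2}$$
For $\|\vec w\|\le1$ this bounds the margin. ■

Let $Y=Y_1\times\dots\times Y_N$ with each $Y_e\subseteq\{0,\dots,M\}$. Let $\mathcal P_t$ be the span of the functions on $Y$ that depend on fewer than $t$ coordinates. For $t\geq 1$, a *$t$-witness* for $F:Y\to\{\pm1\}$ is a function $\Psi$ such that $F\Psi>0$ everywhere and $\sum_y\Psi(y)p(y)=0$ for all $p\in\mathcal P_t$. Its *smoothness* is $\min|\Psi|/\max|\Psi|$. The next lemma turns a witness into a hard set of bags.

**Lemma 6:** Partition $\{1,\dots,N\}$ into groups $I_1,\dots,I_K$. Let $F(y)=1$ if and only if $\sum_{e\in I_i}y_e\ge\tau$ for every $i$, and suppose $F$ has a $t$-witness of smoothness $\beta$.

Let $S_1,\dots,S_N\subseteq\{1,\dots,V\}$ have size at most $\ell$. Let $X\subseteq\{0,\dots,q-1\}^V$ be such that any two distinct $x,x'\in X$ satisfy $x|_{S_e}=x'|_{S_e}$ for fewer than $t$ indices $e$.

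Assume $d\ge2V+2$, $s\ge\max\{q,K,M\}$ and $n\ge NMq^\ell$. If $\mathcal C$ contains all concepts of the form "each of $K$ given boxes holds at least $\tau$ points," then $\mathrm{mc}(\mathcal C)$ and $\mathrm{dc}(\mathcal C)+1$ are at least $\beta\sqrt{|X|}$.

*Proof:* For $e\in I_i$, $z\in\{0,\dots,q-1\}^{S_e}$ and $1\le j\le M$, define a point $p(e,z,j)$ as follows. Each $v\le V$ owns two coordinates, which equal $(z_v,q-z_v)$ if $v\in S_e$ and $(0,0)$ otherwise. The next two coordinates are $i$ and $j$, and any others are 0.

For $x\in X$, let the box $b_i(x)$ have sides $[0,x_v]$ and $[0,q-x_v]$ in the coordinates of $v$, side $\{i\}$ in coordinate $2V+1$, and side $[0,s]$ elsewhere. Then $p(e,z,j)\in b_i(x)$ if and only if $e\in I_i$ and $z=x|_{S_e}$.

Let $R$ range over all tuples of tables $R_e:\{0,\dots,q-1\}^{S_e}\to Y_e$. The bag $P_R$ consists of the points $p(e,z,j)$ with $j\le R_e(z)$, so it has at most $NMq^\ell$ points. Write $R(x)=(R_e(x|_{S_e}))_e\in Y$. The box $b_i(x)$ holds exactly $\sum_{e\in I_i}R(x)_e$ points of $P_R$. Thus the concept $c_x$ with boxes $b_1(x),\dots,b_K(x)$ satisfies $c_x(P_R)=F(R(x))$.

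Scale the witness so that $\max|\Psi|=1$, and set $Z[R,x]=\Psi(R(x))$. For uniform $R$, the vector $R(x)$ is uniform on $Y$, so each column sums to zero. For $x\ne x'$, the vectors $R(x)$ and $R(x')$ share fewer than $t$ table entries. Given those entries, their other coordinates are independent and uniform. Since $\Psi$ is orthogonal to $\mathcal P_t$, both $\Psi(R(x))$ and $\Psi(R(x'))$ have conditional mean zero. Hence the columns are orthogonal, and Lemma 5 applies. ■

**Lemma 7:** Let $F$ be the AND of $t$ ORs on disjoint blocks of $m=16t^2$ bits. Then $F$ has a $t$-witness of smoothness $2^{-O(t^3)}$.

*Proof:* Let $\mu_a$ be the uniform distribution on $m$-bit strings of Hamming weight $a$, and let $\delta=\mu_0$. The $\mu_a$-mean of a polynomial of degree less than $t$ is a polynomial in $a$ of degree less than $t$. Interpolate its value at $0$ from the nodes $1$ and $16j^2$, $1\le j\le t$. This gives
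$$\delta\equiv\lambda_0\mu_1+\sum_{j=1}^t\lambda_j\mu_{16j^2},$$
where $\equiv$ denotes agreement on all polynomials of degree less than $t$. Lagrange's formula gives $\lambda_0>0$ and, for $j\ge1$,
$$|\lambda_j|=\frac1{16j^2-1}\cdot\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le\frac2{15j^2}.$$
So the negative part of the right-hand side has mass less than $1/4$.

Add the same multiple of the uniform distribution on nonzero strings to the positive and negative parts, until the latter has mass $1/2$. We obtain nonnegative measures $\nu_+$ and $\nu_-$ on nonzero strings, of masses $3/2$ and $1/2$. They satisfy $\nu_+\equiv\delta+\nu_-$, and $\nu_-\ge2^{-m-2}$ on every nonzero string. Define
$$\Psi=\nu_+^{\otimes t}-(\delta+\nu_-)^{\otimes t}+2(\nu_--\delta/2)^{\otimes t}.$$
On a monomial of degree less than $t$, the first two terms cancel. The third vanishes as well, because the monomial misses a block and $\nu_--\delta/2$ has total mass zero.

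Suppose $y$ has $j$ zero blocks, and let $\pi\ge2^{-(m+2)t}$ be the product of $\nu_-$ over its other blocks. If $j=0$, then $\Psi(y)\ge\pi$. If $j\ge1$, then $\Psi(y)=\pi(-1+2(-1/2)^j)\le-\pi/2$. Finally, $|\Psi|\le2(3/2)^t+2$. ■

This function has $16t^3$ inputs, but we can fit it into $O(t\log 2t)$ dimensions.

**Theorem 8:** Let $1\le t\le k$, $N=16t^3$ and $V=t(\lceil\log N\rceil+1)$. If $d\ge2V+2$ and $s\ge n$, then $\mathrm{mc}(\mathrm{GMIL}_k)$ and $\mathrm{dc}(\mathrm{GMIL}_k)+1$ are at least $2^{-O(t^3)}n^{t/8}$.

*Proof:* Let $\ell=2V/t$, and form each of $S_1,\dots,S_N$ from $\ell$ independent uniform draws from $\{1,\dots,V\}$. The probability that some set of size at most $V/2$ contains $S_e$ for $t$ indices $e$ is at most
$$2^VN^t2^{-\ell t}=N^t2^{-V}<1 .$$
Fix a choice for which this does not happen.

Let $q_0=(n/N)^{1/\ell}$. If $q_0<2V$, then $\log n=O(\log^2 2t)$ and the claimed bound is trivial. Otherwise choose a prime $q\in[q_0/2,q_0]$, so that $V\le q\le s$. Let $X$ consist of the evaluations, at $V$ distinct points of $\mathbb F_q$, of all polynomials of degree at most $V/2$. Two distinct members of $X$ agree in at most $V/2$ positions, and therefore on fewer than $t$ of the sets $S_e$. Moreover,
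$$\sqrt{|X|}\ge q^{V/4}=(q^\ell)^{t/8}\ge\big(n/(2^\ell N)\big)^{t/8}.$$
Now apply Lemmas 6 and 7 with $K=t$ and $M=\tau=1$. ■

### B. Approximating a Union of Cells

Theorem 8 stops at exponent $\Omega(d/\log d)$. The following result shows that this is the true limit.

**Theorem 9:** Let $U$ be a union of at most $n$ cells in $\{0,\dots,s\}^D$, and let $h$ be an integer with $1\le h\le\log D$. There is an expansion $f$, of length and weight $(Dn^{1/h})^{O(D)}$, such that
$$|f(x)-\mathbf 1_U(x)|\le3\cdot2^{-\sqrt{D/2^h}}\qquad\text{for all }x .$$
It can be computed deterministically in time $n^{O(1)}(Dn^{1/h})^{O(D)}$.

We first build a random search tree that is usually small and recognizes each point of $U$ with probability at least $2^{-h}$. Superimposing $2^h$ independent trees would cost too much. Instead we use a sequence of closely related trees and combine them with signed coefficients.

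Put $g=\lceil(3n)^{1/h}\rceil$ and $G=(D+1)g$. A node at depth $j-1$ of a tree holds a family of *live* cells with positive masses, of total mass $\mu$. For each live cell with $j$th side $[l,u]$, place its mass at both $l-\frac12$ and $u+\frac12$. Let $\Phi(z)\le2\mu$ be the mass to the left of $z$.

The *level-$a$ slabs* of the node are the maximal intervals of $\{0,\dots,s\}$ on which $\lfloor G^{a+1}\Phi(z)/\mu\rfloor$ is constant. (If no cell is live, the whole axis is the only slab.) A cell *spans* a slab if its $j$th side contains the slab. It *cuts* the slab if that side meets the slab without containing it. The slabs have three properties.

1. There are at most $3G^{a+1}$ slabs of level $a$.
2. The slabs of level $a+1$ refine those of level $a$, because $G$ is an integer.
3. The live cells that cut a level-$a$ slab $[z,z']$ have total mass at most $\Phi(z')-\Phi(z)<\mu/G^{a+1}$.

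For each *resolution vector* $\rho\in\{0,\dots,h\}^D$, Table II defines a tree $T_\rho$. A point $x$ descends the tree by following, at step $j$, the slab that contains $x_j$.

**TABLE II.** Construction of the tree $T_\rho$.

1. At the root, every cell of the given family is live and has mass 1.
2. For $j=1,\dots,D$, each node at depth $j-1$ gets one child for each of its level-$\rho_j$ slabs $J$.
3. A live cell stays live in that child if and only if it spans $J$.
4. Its *demand* is then the least $a$ such that it spans the level-$a$ slab containing $J$. Its mass is multiplied by $g^a$.
5. A leaf, at depth $D$, accepts if and only if it has a live cell.

Draw the coordinates of $\rho$ independently, with $\Pr[\rho_j\ge a]=2^{-a}$ for $0\le a\le h$.

**Lemma 10:** If $x\notin U$, then no tree $T_\rho$ accepts $x$. If $x\in U$, then $\Pr_\rho[T_\rho\text{ accepts }x]\ge2^{-h}$.

*Proof:* A cell that is live at the leaf of $x$ contains $x$. This proves the first claim.

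Next we bound the masses. Consider a node of mass $\mu$ and its child for the slab $J$. The cells with demand $a\ge1$ all cut the level-$(a-1)$ slab containing $J$, so their mass at the parent is less than $\mu/G^a$. The child's mass is therefore at most
$$\mu\Big(1+\sum_{a\ge1}(g/G)^a\Big)=\mu(1+1/D).$$
It follows that every node has mass less than $3n\le g^h$.

Now fix one of the given cells $C$ with $x\in C$, and follow the path of $x$. Suppose $C$ is live at depth $j-1$. Let $a_j$ be the least level at which $C$ spans the slab containing $x_j$. This number is determined by $\rho_1,\dots,\rho_{j-1}$. It is at most $h-1$, because $C$ has mass at least $1>\mu/G^h$ and so cuts no slab of level $h-1$. The cell stays live exactly when $\rho_j\ge a_j$, which has conditional probability $2^{-a_j}$. Its demand is then $a_j$.

Let $\xi_j=2^{a_1+\dots+a_j}$ if $C$ is live at depth $j$, and $\xi_j=0$ otherwise. By the previous paragraph, $(\xi_j)$ is a martingale with mean 1. If $C$ is live at the leaf, its mass $g^{a_1+\dots+a_D}$ is less than $g^h$, and so $\xi_D\le2^h$. Hence $1=\mathrm E[\xi_D]\le2^h\Pr[C\text{ is live at the leaf}]$. ■

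*Proof of Theorem 9:* Consider a random walk $\rho^0,\rho^1,\dots,\rho^D$. The vector $\rho^0$ is drawn as above, and each step redraws one uniformly chosen coordinate. Define
$$H_i(x)=\Pr[T_{\rho^0},\dots,T_{\rho^i}\text{ all reject }x].$$
If $x\notin U$, then $H_i(x)=1$ for all $i$.

*Step 1: a spectral gap.* Fix $x\in U$, and work in $L^2$ of the distribution of $\rho$. The transition operator $A$ is the average of $D$ commuting orthogonal projections. Its eigenvalue is 1 on the constants, and its other eigenvalues lie in $[0,1-1/D]$. Let $\Pi$ be multiplication by the indicator of $\{\rho:T_\rho\text{ rejects }x\}$. Then
$$H_i(x)=\langle\Pi\mathbf 1,(\Pi A\Pi)^i\,\Pi\mathbf 1\rangle .\tag{3}$$
If $\psi=\Pi\psi$, then Lemma 10 and the Cauchy–Schwarz inequality give $(\mathrm E\psi)^2\le(1-2^{-h})\|\psi\|^2$. With $\eta=2^{-h}/D$, we get
$$0\le\langle\psi,A\psi\rangle\le(1-1/D)\|\psi\|^2+(\mathrm E\psi)^2/D\le(1-\eta)\|\psi\|^2 .$$
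So the spectrum of $\Pi A\Pi$ lies in $[0,1-\eta]$.

*Step 2: amplification.* Let $\mathrm{Ch}_D$ be the Chebyshev polynomial of degree $D$, and put
$$\chi(z)=\sum_{i=0}^D\chi_iz^i=\frac{\mathrm{Ch}_D(z/(1-\eta))}{\mathrm{Ch}_D(1/(1-\eta))}.$$
Then $\chi(1)=1$. Since $\mathrm{Ch}_D(y)\ge\frac12(y+\sqrt{y^2-1})^D$ for $y\ge1$, the denominator is at least $\frac12(1+\sqrt\eta)^D\ge2^{D\sqrt\eta-1}$. Thus $|\chi|\le2\cdot2^{-\sqrt{D/2^h}}$ on $[0,1-\eta]$. Using (3) for $x\in U$ and $\chi(1)=1$ for $x\notin U$, we obtain
$$\Big|1-\sum_i\chi_iH_i(x)-\mathbf 1_U(x)\Big|\le2\cdot2^{-\sqrt{D/2^h}}.\tag{4}$$
By the Chebyshev recurrence, the coefficients of $\mathrm{Ch}_D$ have absolute sum at most $3^D$. Since $\eta\le1/2$ and the denominator is at least 1, we have $\sum_i|\chi_i|\le6^D$.

*Step 3: discarding expensive walks.* A walk uses $2D$ independent draws of resolutions. Call it *light* if they sum to at most $10D$. A single draw $a$ satisfies $\mathrm E[(3/2)^a]\le2$. So a walk fails to be light with probability at most $4^D(2/3)^{10D}\le12^{-D}$.

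Let $\tilde H_i(x)$ be the probability that the walk is light and $T_{\rho^0},\dots,T_{\rho^i}$ all reject $x$. Define
$$f=1-\sum_i\chi_i\tilde H_i .$$
Replacing $H_i$ by $\tilde H_i$ in (4) adds at most $6^D12^{-D}=2^{-D}$ to the error. This proves the error bound.

*Step 4: the size of $f$.* Fix a light walk and let $\bar\rho_j=\max_i\rho^i_j$. Then $\sum_j\bar\rho_j\le10D$. All $D+1$ trees of the walk read the coordinates in the same order, so we can superimpose them one coordinate at a time. A region formed from the first $j-1$ coordinates lies in a single node of each tree. We split it along axis $j$ at all the boundaries used by these $D+1$ nodes, which gives at most $3(D+1)G^{\bar\rho_j+1}$ pieces. The result is a partition into at most
$$\Gamma=(3D+3)^DG^{11D}$$
cells, on each of which every tree of the walk is constant.

Hence each $\tilde H_i$ is an average of sums of at most $\Gamma$ cell indicators, and $f$ has weight at most $1+6^D\Gamma$. There are at most $D^D\binom{12D}{2D}$ light walks, and $G=O(Dn^{1/h})$. So the weight and the length are $(Dn^{1/h})^{O(D)}$. Enumerating the light walks and building their trees gives the time bound. ■

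We define $k_{\rm walk}(P,Q)=\vec u_{f_P}\cdot\vec u_{f_Q}$, where $f_P$ is the expansion of Theorem 9 for $U_P$ with $h=\lfloor\frac15\log D\rfloor$. If $d$ is below a suitable absolute constant $d_0$, we use the exact grid expansion instead.

**Theorem 11:** There is a bound $T=(d\log s)^{O(d)}n^{O(d/\log d)}$ such that, for every $k\le2^{d^{1/3}}$, the kernel $k_{\rm walk}$ has margin at least $1/T$ on $\mathrm{GMIL}_k$ and can be evaluated exactly in time $T$. Consequently, $\mathrm{GMIL}_k$ can be learned on-line with $T^{O(1)}$ mistakes and $T^{O(1)}$ time per trial. It can be PAC learned under every distribution on bags in time $\mathrm{poly}(T,1/\epsilon,\log(1/\delta))$.

*Proof:* The error in Theorem 9 is at most $3\cdot2^{-D^{2/5}}$. Choose $d_0$ so that for $d\ge d_0$ we have $h\ge1$ and this error is at most $2^{-d^{1/3}}/4\le1/(4k)$. For $d<d_0$, the grid expansion has length and weight $n^{O(1)}$. In both cases Lemma 3 gives the margin. Each term of $f_P$ contributes at most $\Lambda^2$ nonzero features, so the feature vectors can be written down within the stated time. The learning bounds follow from the Perceptron mistake bound and the standard conversion from on-line to PAC learning [29]. ■

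### C. Discussion

The exponent in the weight bound of Theorem 9 is optimal. By Lemma 3 with $k=d$ and Theorem 8, expansions with error $1/(4d)$ must have weight $n^{\Omega(d/\log d)}$ for some unions, when $n$ is large and $s\ge n$.

The hard concepts in Theorem 8 use only attraction boxes, all of which must be hit, and these boxes are translates of one another. So the bound already holds for the presence-based model of Weidmann et al. It also covers soft margins. By (2), for every kernel there are a target and a distribution under which any classifier with $\|\vec w\|\le\beta\sqrt{|X|}/2$ has expected hinge loss at least $1/2$.

## VI. The Count-Based Model

### A. A Kernel for Counts

**Theorem 12:** Some kernel has margin at least $1/(2k(n+1)^{2d+1}\Lambda^2)$ on $\mathrm{COUNT}_k$.

*Proof:* The function $\sum_{p\in P}\mathbf 1_{C_p}$ is constant on each cell of the grid from Section IV, and its value at $x_b$ is $|P_b|$. For $0\le j\le n$, let $f_{P,j}$ be the sum of the indicators of the grid cells on which it equals $j$. Concatenate the vectors $\vec u_{f_{P,j}}$. The result has norm at most $(n+1)^{2d}\Lambda$.

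The indicator of $t_i\le|P_{b_i}|\le z_i$ is its dot product with the vector that has $\vec v_{x_{b_i}}$ in blocks $t_i,\dots,z_i$ and zero elsewhere. That vector has norm at most $(n+1)\Lambda$. Add these vectors over $i$ and use the bias $r-\frac12$. ■

### B. Hardness Result for Two Boxes

We now show that the exponent $O(d)$ cannot be improved. Take two groups of $4t$ coordinates. In each group, $t$ *digits* range over $\{0,\dots,M-1\}$ and $3t$ *switches* range over $\{0,M\}$. Let $F=1$ if and only if both group sums are at least $2tM$.

**Lemma 13:** For every $t\ge1$ there is an $M$ for which $F$ has a $t$-witness.

*Proof:* Stiemke's lemma [30] says that if a subspace of $\mathbb R^Y$ contains no nonzero nonnegative vector, then some strictly positive vector $\omega$ is orthogonal to it. Applied to $\{Fp:p\in\mathcal P_t\}$, it gives the witness $F\omega$. So suppose, for a contradiction, that for every $M$ there is a nonzero $p\in\mathcal P_t$ with $Fp\ge0$.

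Let $\bar p(u,a,u',a')$ be the average of $p$ over the inputs with digit vectors $u,u'$ and with $a,a'$ nonzero switches in the two groups. Note that $F$ is constant on each such set of inputs. A function of $i$ digits and $j$ switches averages to a polynomial in $(a,a')$ of degree at most $j$, whose coefficients depend only on those $i$ digits. For the terms of $p$ we have $i+j<t$.

For an integer $z\in[tM,3tM]$, draw $u$ uniformly subject to $\sum_iu_i\equiv z\pmod M$, and set $a=(z-\sum_iu_i)/M\in\{0,\dots,3t\}$. Independently draw $(u',a')$ in the same way from an integer $z'$. The group sums are then exactly $z$ and $z'$. Let $Q(z,z')$ be the mean of $\bar p$.

After substituting for $a$ and $a'$, the function $\bar p$ is a polynomial in $(z,z')$ of degree less than $t$. Its coefficients are sums of functions of fewer than $t$ digits. Any $t-1$ digits are independent and uniform, whatever $z$ and $z'$ are. So $Q$ is a polynomial of degree less than $t$. On our range of integers, $Q\ge0$ when $z,z'\ge2tM$, and $Q\le0$ otherwise.

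We claim that $Q\neq0$. If $Q=0$, then $Fp\ge0$ forces $\bar p$ to vanish on the supports of all these distributions. For every $u,u'$, the supports cover all $a,a'\in\{t,\dots,2t\}$. Since $\bar p$ has degree less than $t$ in $(a,a')$, it vanishes identically. Then $Fp\ge0$ forces $p=0$, contrary to assumption.

Substitute $z=(2+\alpha)tM$ and $z'=(2+\alpha')tM$, and scale the coefficient vector of the resulting polynomial to unit length. Let $M\to\infty$ along a subsequence on which these vectors converge. The limit is a nonzero polynomial $Q^*(\alpha,\alpha')$ of degree less than $t$. It is nonnegative on the positive quadrant of $(-1,1)^2$ and nonpositive on the other three open quadrants.

Evaluate $Q^*$ at the four points $(\pm\varepsilon^t,\pm\varepsilon)$ for small $\varepsilon>0$. Among its monomials $\alpha^i\alpha'^j$, the one with the least $ti+j$ is unique, and it dominates the others. So the four values are nonzero and their product is positive. But one of them must be positive and three negative, which is a contradiction. ■

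**Theorem 14:** Let $t\ge1$, $k\ge2$, $d\ge16t+2$ and $s\ge n$. For $n$ sufficiently large in terms of $t$, both $\mathrm{mc}(\mathrm{COUNT}_k)$ and $\mathrm{dc}(\mathrm{COUNT}_k)+1$ are at least $c(t)\,n^{t/2}$, where $c(t)>0$ depends only on $t$.

*Proof:* Take $M$ and the witness from Lemma 13. Its smoothness is positive and depends only on $t$. Let $N=V=8t$ and $S_e=\{e\}$. Choose a prime $q$ between $n/(2NM)$ and $n/(NM)$. For large $n$ we have $q\ge V$ and $s\ge M$. Let $X$ consist of the evaluations, at $V$ distinct points of $\mathbb F_q$, of all polynomials of degree less than $t$. Then $|X|=q^t$, and distinct members agree in fewer than $t$ positions. Apply Lemma 6 with $K=2$, $\ell=1$ and $\tau=2tM$. ■

## VII. Proof of Theorem 1

With $d$ fixed and $s\le n^{\log n}$, both $\Lambda$ and $(d\log s)^{O(d)}$ are $n^{o(1)}$. The upper bounds on $\mathrm{mc}$ follow from Theorems 4, 11 and 12, using $\mathrm{MIL}\subseteq\mathrm{GMIL}_1$. The upper bounds on $\mathrm{dc}$ follow from (1), in which the logarithm is $O((n+k)d\log(ns))=n^{1+o(1)}$.

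For the lower bounds, first fix $n$ distinct points. Take all their subsets as bags, and the $n$ single-point boxes as targets. The matrix of labels satisfies Lemma 5 with $\beta=1$. This gives the bound $\sqrt n$ for $\mathrm{MIL}$, and hence for all three classes. It settles part 1, and also parts 2 and 3 when $d<18$.

Now let $d\ge18$. In Theorem 8 we have $V=O(t\log2t)$, so the largest admissible $t$ is $\Omega(\min\{k,d/\log d\})$. This proves part 2. Theorem 14 with $t=\lfloor(d-2)/16\rfloor$ proves part 3. ■

## VIII. Conclusions

The three multiple-instance models differ sharply in how well kernels can represent them. In the conventional model, a kernel removes $d$ from the exponent of the bag size. In the count-based model, two boxes already force an exponent linear in $d$. In the model of Scott et al., the exponent grows linearly with the number of boxes and then levels off at $\Theta(d/\log d)$, where $k_{\rm walk}$ attains it.

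These are worst-case results for large bags. The factor $(d\log s)^{O(d)}$ makes $k_{\rm walk}$ unsuitable for high-dimensional data such as Musk. Our lower bounds concern margin and dimension, so they leave open whether an algorithm that does not use a fixed kernel can beat the exponent $d/\log d$. We have also not determined the exponent for GMIL when $k>2^{d^{1/3}}$.

## References

[1] T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez, "Solving the multiple instance problem with axis-parallel rectangles," *Artificial Intelligence*, vol. 89, 1997.

[2] S. Scott, J. Zhang, and J. Brown, "On generalized multiple-instance learning," *Int. J. Computational Intelligence and Applications*, vol. 5, 2005.

[3] N. Weidmann, E. Frank, and B. Pfahringer, "A two-level learning method for generalized multi-instance problems," in *Proc. ECML*, 2003.

[4] S. A. Goldman, S. Kwek, and S. D. Scott, "Agnostic learning of geometric patterns," *J. Computer and System Sciences*, vol. 62, 2001.

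[5] Q. Tao, S. Scott, N. V. Vinodchandran, T. T. Osugi, and B. Mueller, "Kernels for generalized multiple-instance learning," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 30, 2008.

[6] R. I. Arriaga and S. Vempala, "An algorithmic theory of learning: Robust concepts and random projection," *Machine Learning*, vol. 63, 2006.

[7] S. Ben-David, N. Eiron, and H. U. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *J. Machine Learning Research*, vol. 3, 2002.

[8] S. Sabato and N. Tishby, "Multi-instance learning with any hypothesis class," *J. Machine Learning Research*, vol. 13, 2012.

[9] P. Auer, P. M. Long, and A. Srinivasan, "Approximating hyper-rectangles: Learning and pseudo-random sets," in *Proc. STOC*, 1997.

[10] A. A. Razborov and A. A. Sherstov, "The sign-rank of AC⁰," *SIAM J. Computing*, vol. 39, 2010.

[11] T. Gärtner, P. A. Flach, A. Kowalczyk, and A. J. Smola, "Multi-instance kernels," in *Proc. ICML*, 2002.

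[12] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Mathematics Research Notices*, 2020.

[13] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *J. Computer and System Sciences*, vol. 50, 1995.

[14] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[15] X. Chen, A. Fatehpuria, S. Patel, and R. A. Servedio, "Learning depth-3 circuits with polynomial savings," arXiv:2609.18166, 2026.

[16] M. Szegedy, "Quantum speed-up of Markov chain based algorithms," in *Proc. FOCS*, 2004.

[17] M. H. Overmars and C.-K. Yap, "New upper bounds in Klee's measure problem," *SIAM J. Computing*, vol. 20, 1991.

[18] T. M. Chan, "Klee's measure problem made easy," in *Proc. FOCS*, 2013.

[19] A. A. Sherstov and P. Wu, "Near-optimal lower bounds on the threshold degree and sign-rank of AC⁰," in *Proc. STOC*, 2019.

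[20] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[21] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[22] A. A. Sherstov, "Breaking the Minsky–Papert barrier for constant-depth circuits," in *Proc. STOC*, 2014.

[23] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Computer and System Sciences*, vol. 49, 1994.

[24] A. A. Sherstov, "The approximate degree of DNF and CNF formulas," in *Proc. STOC*, 2022; arXiv:2209.01584.

[25] A. A. Sherstov, "Optimal bounds for sign-representing the intersection of two halfspaces by polynomials," *Combinatorica*, vol. 33, 2013.

[26] M. Bun, N. S. Mande, and J. Thaler, "Sign-rank can increase under intersection," in *Proc. ICALP*, 2019.

[27] J. C. Gower, "A general coefficient of similarity and some of its properties," *Biometrics*, vol. 27, 1971.

[28] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon, "Relations between communication complexity, linear arrangements, and computational complexity," in *Proc. FSTTCS*, 2001.

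[29] N. Littlestone, "From on-line to batch learning," in *Proc. COLT*, 1989.

[30] E. Stiemke, "Über positive Lösungen homogener linearer Gleichungen," *Mathematische Annalen*, vol. 76, 1915.
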